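# Wasserstein Barycenters in Sublinear Time without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein barycenter minimizes a weighted sum of optimal transport losses. For general costs on supports of size $n$, the known guarantees for this problem require time at least $n^2$, the size of one cost matrix. Stochastic dual methods make each step cheap, but their bounds on the number of steps deteriorate as the regularization vanishes. We show that the unregularized problem can be solved in sublinear total time. For arbitrary costs in $[0,1]$ and any additive accuracy $\delta$, our algorithm runs in time $O_\delta(n^{2-\gamma})$ with $\gamma=\delta^{O(1/\delta)}$, whatever the number of input measures. It returns an estimate of the optimal value, and a sampler for a near-optimal barycenter that takes time $O_\delta(n^{1+\delta})$ per sample. Writing the barycenter down is shown to require quadratic time. For a single transport cost, the result improves the known saving in the exponent from doubly to singly exponentially small.

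## 1 Introduction

Optimal transport compares two probability measures through the cheapest way of coupling them. For a cost function $c$, and with $\Pi(\mu,\nu)$ the set of couplings, its value is
$$\mathrm{OT}_c(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\sum_{x,y}c(x,y)\,\pi(x,y).$$
In statistics this value is often a loss to be minimized in $\nu$ (Bassetti et al., 2006). Minimizing an average of such losses gives the Wasserstein barycenter of Agueh and Carlier (2011).

The computation of barycenters on a fixed support has been studied extensively, mostly through entropic regularization (Cuturi and Doucet, 2014; Benamou et al., 2015; Chizat, 2023). For $K$ measures on $n$ points, accuracy $\delta$ is reached in time $\tilde O(Kn^2/\delta^2)$ by Bregman projections (Kroshnin et al., 2019), and in time $\tilde O(Kn^2/\delta)$ by a saddle point method (Dvinskikh and Tiapkin, 2021). These algorithms read the whole cost matrix.

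Stochastic methods replace passes over this matrix by samples (Genevay et al., 2016; Staib et al., 2017). With the sublinear algorithms of Clarkson et al. (2012) in mind, Ballu, Berthet and Bach (2020) regularize both the plan and the unknown measure. They obtain a dual method for Wasserstein estimators and barycenters whose steps can take constant time. Their bound on the number of steps contains the factor $e^{2R/\varepsilon}$, where $R$ is the range of the cost and $\varepsilon$ is the regularization. A bias of at most $\delta$ requires in general $\varepsilon\lesssim\delta/\log n$, and this factor then becomes $n^{\Omega(1/\delta)}$. Their work therefore leaves open whether the whole computation can be sublinear.

More is known about evaluating one transport cost. Building on the matching oracles of Bhattacharya et al. (2023), Beretta and Rubinstein (2024) estimate it to accuracy $\delta$ in time $n^{2-\gamma}$ for some $\gamma=\gamma(\delta)>0$. Azarmehr et al. (2025) prove that $\gamma$ must tend to zero with $\delta$. The upper bound is stated qualitatively. Its proof allows for a number of nested oracles that is exponential in a power of $1/\delta$, and it loses a constant factor in the exponent at each one. The saving that can be read from it is thus doubly exponentially small. The method relies on augmenting paths, whereas the barycenter problem for three or more measures is not a minimum cost flow problem in its standard form (Lin et al., 2020).

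We prove that barycenters can be computed in time $n^{2-\gamma}$ with $\gamma=\delta^{O(1/\delta)}$. The bound does not depend on $K$. It needs no regularization, no assumption on the cost other than boundedness, and no bound on the density of the solution. To our knowledge, it is the first subquadratic bound for this problem, even for three measures.

The algorithm has two parts. The first is a primal-dual dynamics for sparse barycenter problems, whose iterates can be sampled exactly without being computed. Sampling a deterministic optimization method recursively is an idea of Cohen and Roghani (2026), who use it for matchings. Our updates are in the spirit of Awerbuch and Khandekar (2008), and we sample them by thinning Poisson processes. The second part finds the right sparse problem by the reweighting scheme of Clarkson (1995), which Assadi (2024) applied to matchings. The prices returned by the first part are too expensive to evaluate everywhere, so we cannot reweight the violated constraints themselves. We reweight a small explicit set that contains nearly all of those that matter. This set plays the role of a graph container (Kleitman and Winston, 1982), and a related use of sampled vertices appears in Bhattacharya et al. (2023).

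## 2 Problem Description

**Definitions.** Let $\mathcal Y$ be a known set of at most $n$ points. Let $\mu^1,\dots,\mu^K$ be probability measures, each supported on at most $n$ points, and let $w$ be a probability vector on $\{1,\dots,K\}$. Each measure has a cost $c^k(x,y)\in[0,1]$. We consider
$$F^*=\min_{\nu\in\mathcal P(\mathcal Y)}F(\nu),\qquad F(\nu)=\sum_{k=1}^K w_k\,\mathrm{OT}_{c^k}(\mu^k,\nu).\tag{1}$$
Since the costs lie in $[0,1]$, each transport cost is $1$-Lipschitz in either marginal for the total variation distance $\mathrm{TV}$.

*Remark 1.* With a uniform prior on $\mathcal Y$, the objective of Ballu et al. (2020) with regularization parameters $\varepsilon$ and $\eta$ differs from $F$ by at most $(\varepsilon+\eta)\log n$. Solving (1) therefore also solves their barycenter problem over $\mathcal P(\mathcal Y)$ when $\varepsilon+\eta\lesssim\delta/\log n$.

*Remark 2.* A single transport cost is a special case. Take $K=2$ with equal weights, $(\mu^1,c^1)=(\mu,c)$ and $(\mu^2,c^2)=(\mu',\mathbf 1_{x\ne y})$, where $\mu'$ is supported on $\mathcal Y$. Then $2F(\nu)=\mathrm{OT}_c(\mu,\nu)+\mathrm{TV}(\mu',\nu)$, so $2F^*=\mathrm{OT}_c(\mu,\mu')$.

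**Learning problem.** In unit time, an algorithm may draw an index from $w$, draw a point from a given $\mu^k$, or evaluate one cost. Arithmetic on real numbers, and draws of uniform or Poisson variables, also take unit time. The measures and the weights are otherwise unknown.

**Form of the output.** A sublinear algorithm cannot return the vector $\nu$.

**Proposition 2.1.** *Let $n$ be a multiple of $16$. Suppose that on every instance, with probability at least $2/3$, an algorithm writes down a vector $\nu$ with $F(\nu)\le F^*+1/2$. Then it evaluates at least $n^2/400$ costs in expectation on some instance with $K=1$.*

We therefore return the barycenter in the form in which the inputs are given. A *sampler* is a data structure that defines one measure $\hat\nu$ and produces independent draws from it. It may evaluate further costs to do so.

The proofs of all propositions and lemmas are in the appendix.

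## 3 Dual formulations

Fix $\xi\in(0,1/100]$, which will be a small multiple of $\delta$. Let $N=\max\{\lceil n/\xi^2\rceil,N_0(\xi)\}$, with $N_0(\xi)$ large enough for the inequalities below. By repeating points we may assume that $|\mathcal Y|=N$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log N$ and functions of $\xi$.

**Clients.** A *client* consists of an index $k\sim w$, of $N$ independent draws from $\mu^k$ labelled by $x\in[N]$, and of a private supply of random numbers. Its *gain* is $g(x,y)=1-c^k(x,y)$. Let
$$G(\nu)=\mathbb E\Big[\max_{\pi}\sum_{x,y}g(x,y)\pi(x,y)\Big],\qquad G^*=\max_\nu G(\nu),$$
where the expectation is over the client and $\pi$ couples the uniform measure on $[N]$ with $\nu$. The function $G$ is concave. The empirical measure of a client is at expected total variation distance at most $\frac12\sqrt{n/N}$ from $\mu^k$, so
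$$|G(\nu)-(1-F(\nu))|\le\xi\quad\text{for all }\nu.\tag{2}$$

The algorithm draws clients in independent *batches* of size $m=\lceil10\xi^{-2}\log N\rceil$. A quantity is *shared* if it is a function of the batches alone. All other quantities are defined for every possible client, as functions of that client and of shared quantities. From now on, $\mathbb E$ is the expectation over a new client, with all the batches held fixed.

A batch is used to average quantities in $[0,2]$ that depend only on the client and on earlier batches. We call it *accurate* if each of these averages is within $\xi$ of the corresponding expectation. By Hoeffding's inequality, one average fails this test with probability at most $2N^{-5}$.

Write $\langle p\rangle=\frac1N\sum_xp(x)$. Suppose that each client has prices with $g(x,y)\le p(x)+b(y)$ for all pairs, and that $\mathbb E\,b(y)\le\theta$ for all $y$. Then $G^*\le\mathbb E\langle p\rangle+\theta$. We first construct such prices when only a sparse set of pairs is constrained.

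**Sparse problems.** Let $\mathcal J$ be a shared set of at most $2N$ *copies*, where $j\in\mathcal J$ is a copy of a point $y_j\in\mathcal Y$. Suppose that each client has a bipartite graph $H\subset[N]\times\mathcal J$ with degrees at most $\Delta$. Set
$$M=\lceil2\xi^{-3}\rceil,\qquad T=\lceil\xi^{-3}\log(10\Delta)\rceil,\qquad\psi(s)=\mathbb P(\mathrm{Poisson}(Ms)>M).$$

We define shared weights $z_t(j)$ and, for each client, weights $q_t(x,j)$ on the edges of $H$. They start from $z_0=1/2$ and $q_0=1/\Delta$. At time $t$, the loads are
$$r_t(x)=\sum_jz_t(j)q_t(x,j),\qquad s_t(j)=\sum_xq_t(x,j),\qquad Z_t=\frac1N\sum_jz_t(j),$$
and the prices are
$$p_t(x)=2\psi(r_t(x)),\qquad b_t(j)=2\psi(s_t(j)),\qquad\theta_t=2\xi+3\psi(Z_t).$$
Let $B_t(j)$ be the average of $b_t(j)$ over a new batch, the same for all $j$. The updates are
$$\begin{aligned}q_{t+1}(x,j)&=q_t(x,j)\,\big[1+\xi\,(g(x,y_j)-p_t(x)-b_t(j))\big],\\ z_{t+1}(j)&=z_t(j)\,\big[1+\xi^2(B_t(j)-\theta_t)\big].\end{aligned}\tag{3}$$

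Let $p,b,\theta$ be the averages of the prices over $0\le t<T$. To define a primal solution, pick $t$ uniformly in this range and draw a Poisson process on $\mathcal J$ with intensity $Mz_t/N$. Return $y_j$ for a uniformly chosen point $j$ of the process, or a fixed element of $\mathcal Y$ if the process is empty. Let $\bar\nu$ be the law of the result.

**Proposition 3.1.** *The dynamics (3) has the following properties.*

1. *For every client and at all times, the loads are at most $1+3\xi$.*
2. *For every client and every edge $(x,j)$ of $H$, we have $g(x,y_j)\le p(x)+b(j)+17\xi$.*
3. *If the batches are accurate, then $\mathbb E\,b(j)\le\theta+3\xi$ for every $j$.*
4. *If the batches are accurate, then $G(\bar\nu)\ge\mathbb E\langle p\rangle+\theta-O(\xi)$.*

## 4 Stochastic Optimization Methods

**Sampling the dynamics.** In our graphs, finding the neighbors of one vertex will require reading a row or a column of the cost matrix. We can therefore visit only a small fraction of the vertices, and cannot run (3). Its output can nevertheless be sampled.

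**Proposition 4.1.** *Fix a client. Suppose that, for this client and for those in the $T$ batches, the neighbors of any vertex in $H$ can be listed in time $t_0\ge1$. Then each of the following can be drawn in expected time $O((20M)^{T+1}t_0)$:*

- *a sample from $\bar\nu$;*
- *an unbiased estimate, with values in $[0,2]$, of a given $p(x)$ or $b(j)$;*
- *an unbiased estimate of $\theta$ with values in $[0,4]$.*

For fixed $\xi$, the factor $(20M)^{T+1}$ is polynomial in $\Delta$.

**Sampled transforms.** We turn these prices into explicit vectors by a version of the $c$-transform in which a quantile replaces the maximum. Consider finitely many elements $e$, with values $f_e\le1$ and weights $0\le W_e\le2N/\Lambda$, for a parameter $\Lambda$. Write $W(f>s)$ for the total weight of the elements with $f_e>s$. Put each element in a sample $S$ independently with probability $\rho$. The *threshold at level $\tau$* is
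$$\hat s=\min\Big\{s\ge0:\sum_{e\in S,\ f_e>s}W_e\le\rho\tau N/2\Big\}\in[0,1].$$

**Proposition 4.2.** *With probability at least $1-2e^{-\rho\tau\Lambda/24}$, both of the following hold.*

1. $W(f>\hat s)\le\tau N$.
2. *Every $s\ge0$ with $W(f>s)\le\tau N/4$ satisfies $\hat s\le s$.*

**Initialization.** The algorithm has $L$ stages of $I$ iterations, with parameters
$$L=\lceil1/\xi\rceil,\qquad I=\lceil\xi^{-1}\log_2(2N)\rceil,\qquad A=\lceil7\xi^{-3}\log(20M)\rceil,$$
$$D_1=\big\lfloor N^{\xi(A+6)^{-L}}\big\rfloor,\qquad D_{\ell+1}=D_\ell^{A+6}.$$
Thus $D_{L+1}\le N^\xi$. For $N_0$ large, $D_1$ exceeds any fixed power of $\xi^{-1}\log N$.

The shared state is a number $C(y)$ of copies for each $y$. Each client has weights $W(x,y)$, used to sample edges, and a set $P_\ell$ of pairs that are always included. The weights must stay small for the thresholds to be reliable. A pair whose weight reaches the cap is added to $P_{\ell+1}$, which raises the degree in the next stage.

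---

**Algorithm 1: Sublinear Wasserstein barycenter**

Set $P_1=\emptyset$. For $\ell=1,\dots,L$:

Set $D=D_\ell$, $\Delta=D^5$, $\Lambda=D^{A+5}$ and $\rho=D^{-A-1}$. Reset $C\equiv1$ and $W\equiv1$. For $i=1,\dots,I$:

1. *(Shared.)* Let $\mathcal J$ contain $C(y)$ copies of each $y$.
2. *(Client.)* Join each copy $j$ to every $x$ with $(x,y_j)\in P_\ell$, and to $D^4$ points drawn independently with probabilities proportional to $W(\cdot,y_j)$. Call this graph $H^\circ$. Obtain $H$ by deleting all edges at vertices whose degree in $H^\circ$ exceeds $\Delta$.
3. Draw $T$ batches. They define prices $p,b,\theta$ and a measure $\nu_{\ell,i}=\bar\nu$ as in Section 3. Put $\Psi_{\ell,i}=\mathbb E\langle p\rangle+\theta$.
4. *(Client.)* Let $\tilde b(j)$ be $\xi$ plus the mean of $m$ independent estimates of $b(j)$.
5. *(Client.)* For each $x$, let $u(x)$ be the threshold at level $D^{-3}$ of the values $g(x,y_j)-\tilde b(j)$ with weights $W(x,y_j)$. Use one sample of $\mathcal J$ for all $x$.
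6. *(Client.)* For each $y$, let $v(y)$ be the threshold at level $D^{-1}$ of the values $g(x,y)-u(x)$ with weights $W(x,y)$. Use one new sample of $[N]$ for all $y$.
7. *(Client.)* Call $(x,y)$ *marked* if $g(x,y)>u(x)+v(y)$. Double $W(x,y)$ if the pair is marked and $W(x,y)<N/\Lambda$.
8. *(Shared.)* Let $\hat v$ be the average of $v$ over a new batch. Let $\vartheta\ge0$ be minimal with $\sum_{y:\,\hat v(y)>\vartheta}C(y)\le N/D$. Double $C(y)$ whenever $\hat v(y)>\vartheta$.

At the end of the stage, set $P_{\ell+1}=P_\ell\cup\{(x,y):W(x,y)\ge N/\Lambda\}$.

Return the sampler for $\hat\nu=\frac1{LI}\sum_{\ell,i}\nu_{\ell,i}$.

---

Every run satisfies $|\mathcal J|\le N+IN/D\le2N$ and $1\le W\le2N/\Lambda$, so the propositions above apply.

**Implementation.** Client steps are carried out only for clients that are drawn. When a client is drawn, we execute its steps from the beginning up to the current point. All the random choices in this computation, including those in calls to Proposition 4.1, use its private supply.

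The matrix $W$ and the sets $P_\ell$ are never stored. One entry of either is recovered in time $\tilde O(1)$ from $g(x,y)$ and the stored vectors $u,v$ of earlier iterations. The quantities in step 3 are only sampled, and $\tilde b(j)$ is computed only when $j$ belongs to the sample of step 5.

## 5 Results

### 5.1 Convergence bounds

**Theorem 5.1.** *There is an absolute constant $c_0$ such that the following holds for every $\delta\in(0,1/2)$, with $\gamma=\delta^{c_0/\delta}$. On every instance of (1), one can compute in expected time $O_\delta(n^{2-\gamma})$ a number $\hat F$ and a sampler for a measure $\hat\nu$ such that, with probability at least $1-1/n$,*
$$|\hat F-F^*|\le\delta\qquad\text{and}\qquad F(\hat\nu)\le F^*+\delta.$$
*Each draw from $\hat\nu$ takes expected time $O_\delta(n^{1+\delta})$. Neither time bound depends on $K$.*

**Corollary 5.2.** *Given sample access to two measures supported on at most $n$ points each, and a cost in $[0,1]$, their transport cost can be estimated to accuracy $\delta$ in expected time $O_\delta(n^{2-\gamma})$ with $\gamma=\delta^{O(1/\delta)}$. The same bound holds for estimating, to accuracy $\delta n$, the maximum matching size of a bipartite graph given by its $n\times n$ adjacency matrix.*

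The proof uses two lemmas. The first compares the explicit vectors $u,v$ with the prices of the sparse problem.

**Lemma 5.3.** *Fix all the batches. With probability at least $1-N^{-2}$, a new client has the following properties in every iteration.*

1. *Each $y$ belongs to at most $D$ pairs of $P_\ell$.*
2. *There is a vector $p^+\ge u$ with $\langle p^+\rangle\le\langle p\rangle+O(\xi)$, such that $g(x,y_j)\le p^+(x)+b(j)$ whenever $(x,y_j)\in P_\ell$.*
3. *All but at most $4N/D^2$ copies satisfy $v(y_j)\le b(j)+2\xi$.*

The second charges the error of an iteration to its updates. Fix a maximizer $\nu^*$ of $G$ and, for each client, an optimal coupling $\pi$ with second marginal $\nu^*$. Let $Y_{\ell,i}$ be the set of points doubled in step 8, and $E_{\ell,i}$ the set of pairs doubled in step 7.

**Lemma 5.4.** *If all the batches are accurate, then in every iteration*
$$G^*\le\Psi_{\ell,i}+\nu^*(Y_{\ell,i})+\mathbb E\,\pi(E_{\ell,i})+\mathbb E\,\pi(P_{\ell+1}\setminus P_\ell)+O(\xi).$$

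*Proof of Theorem 5.1.* The batches are used for $\tilde O(N)$ averages, so they are all accurate with probability at least $1-N^{-3}$. Assume that they are, and average Lemma 5.4 over $\ell$ and $i$.

During one stage, a point or a pair is doubled at most $\log_2(2N)\le\xi I$ times. The terms $\nu^*(Y_{\ell,i})$ and $\mathbb E\,\pi(E_{\ell,i})$ thus have averages at most $\xi$. The sets $P_{\ell+1}\setminus P_\ell$ are disjoint, so the next term has average at most $1/L\le\xi$. Let $\Psi$ be the average of the $\Psi_{\ell,i}$. Together with Proposition 3.1(4) and the concavity of $G$, we obtain
$$G^*-O(\xi)\le\Psi\le G(\hat\nu)+O(\xi)\le G^*+O(\xi).$$

To estimate $\Psi$, draw a new client, a uniform pair $(\ell,i)$ and a uniform $x$, and add estimates of $p(x)$ and $\theta$. The result is unbiased and lies in $[0,6]$. The mean $\hat\Psi$ of $m$ repetitions is within $3\xi$ of $\Psi$, except with probability $2N^{-5}$. Set $\hat F=1-\hat\Psi$. By (2), both accuracy claims hold when $\xi$ is a small enough absolute multiple of $\delta$.

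We now bound the time, without assuming accuracy. The neighbors of a vertex in $H^\circ$ are listed in time $\tilde O(N)$, from the stored sampled edges and one scan of a row or column. Listing them in $H$ takes at most $\Delta+1$ such operations. By the choice of $A$, a call to Proposition 4.1 takes expected time
$$\tilde O\big((20M)^{T+1}D^5N\big)\le ND^A.$$
For one client and one iteration, the expected costs are as follows.

- In step 2, propose a uniform $x$ and accept it with probability $W(x,y_j)\Lambda/(2N)$. An edge needs at most $2N/\Lambda$ proposals on average, for a total time $\tilde O(N^2D^4/\Lambda)$.
- Step 4 makes at most $2\rho Nm$ calls on average, for a total time $\tilde O(\rho N^2D^A)$.
- Steps 5 and 6 take time $\tilde O(\rho N^2)$.

Each of these is $\tilde O(N^2/D)$. There are $\tilde O(1)$ iterations and $\tilde O(1)$ drawn clients, and the remaining shared work takes time $\tilde O(N)$. The total is $\tilde O(N^2/D_1)$. This is $O_\delta(n^{2-\gamma})$ for any $\gamma\le\frac\xi2(A+6)^{-L}$, and the last quantity is at least $\delta^{c_0/\delta}$.

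Finally, a draw from $\hat\nu$ is one call to Proposition 4.1 for a uniform $(\ell,i)$. Its expected time is at most $ND_L^A\le N^{1+\xi}$. ∎

*Proof of Corollary 5.2.* Replace the second measure by its empirical measure on $O(n/\delta^2)$ samples, so that its support is known. Then apply Remark 2 and Theorem 5.1 with accuracy $\delta/4$. For a graph, take uniform measures on the two sides, with cost $0$ on edges and $1$ elsewhere. If a maximum matching has $a$ edges, the transport cost is $1-a/n$. ∎

### 5.2 Lower bounds

Proposition 2.1 shows that the sampler in Theorem 5.1 cannot be replaced by a vector. It also shows that the time per sample is nearly optimal. Indeed, the empirical measure of $400n$ draws is within total variation $1/4$ of $\hat\nu$ with probability at least $0.9$. A sampler that has accuracy $1/4$ with probability $0.9$, and is built with $o(n^2)$ cost evaluations, must therefore make $\Omega(n)$ evaluations per draw.

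The exponent must also depend on the accuracy. Azarmehr et al. (2025, Theorem 2) prove that for every $\sigma>0$ there is a $\delta>0$ such that estimating a transport cost to accuracy $\delta$ needs $\Omega(n^{2-\sigma})$ cost evaluations, even for a metric with values in $[0,1]$. By Remark 2, the same holds for $F^*$.

## 6 Conclusion

At every fixed accuracy, the barycenter of any number of measures can be computed while reading a polynomially small fraction of one cost matrix. Regularization is not needed for this, provided that the answer is given as a sampler. The result concerns asymptotic complexity: its constants are very large, and we make no claim about practical performance. We have not treated constraints on $\nu$, such as mixture models. It also remains open whether $\gamma$ can be polynomial in $\delta$, even for a single transport cost.

## A Proofs of technical results

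### Proof of Proposition 2.1

Let $\mu$ be uniform on $n/16$ points and let $\mathcal Y=[n]$. Draw $\sigma(x)\in\mathcal Y$ uniformly and independently for each $x$, and set $c(x,y)=\mathbf 1_{y\ne\sigma(x)}$. Then $F^*=0$ and
$$1-F(\nu)\le\sum_x\min\{16/n,\ \nu(\sigma(x))\}.$$

Call a row *open* as long as fewer than $n/2$ of its entries have been read and its zero has not been found. Given the answers so far, $\sigma(x)$ is uniform on the unread entries of an open row. A query in such a row thus finds the zero with probability at most $2/n$.

Let $Q$ be the expected number of queries. In expectation, at most $2Q/n$ rows close because their zero is found, and at most $2Q/n$ because half their entries are read. A row that is open at the end contributes at most $2/n$ to the sum above, in conditional expectation. The expectation of $1-F(\nu)$ is therefore at most $64Q/n^2+1/8$. The assumed guarantee makes it at least $1/3$, which gives $Q\ge n^2/400$. ∎

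### Proof of Proposition 3.1

Chebyshev's inequality and the monotonicity of $\psi$ give $\psi(s)\le\xi$ for $s\le1-\xi$, and $\psi(s)\ge1-\xi$ for $s\ge1+\xi$. In particular,
$$s\psi(s)\ge\psi(s)-\xi\quad\text{for all }s\ge0.\tag{4}$$
The two factors in (3) lie in $[1-4\xi,1+\xi]$ and $[1-4\xi^2,1+2\xi^2]$ respectively.

**1.** All loads start at most $1$. A load below $1+\xi$ is at most $(1+\xi)^2(1+2\xi^2)\le1+3\xi$ after one step. A load of at least $1+\xi$ does not increase:

- If $s_t(j)\ge1+\xi$, then $b_t(j)\ge1$, so no $q_t(x,j)$ increases.
- If $Z_t\ge1+\xi$, then $\theta_t\ge2$, so no $z_t(j)$ increases.
- If $r_t(x)\ge1+\xi$, then $p_t(x)\ge3/2$. Each term of $r_t(x)$ is multiplied by at most $(1-\xi/2)(1+2\xi^2)\le1$.

**2.** We use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. By part 1, $q_T/q_0\le2\Delta$. Hence
$$\xi T\,\big(g(x,y_j)-p(x)-b(j)\big)-16\xi^2T\le\log(2\Delta)\le\xi^3T,$$
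which proves the claim.

**3.** Every client satisfies
$$z_t(j)s_t(j)\le\sum_{x:\,(x,j)\in H}r_t(x)\le2\Delta.$$
If $z_t(j)\ge4\Delta$, then $s_t(j)\le1/2$ for every client. In that case $B_t(j)\le2\xi\le\theta_t$, and $z_t(j)$ does not increase. Thus $z_T(j)\le5\Delta$ and $z_T(j)/z_0(j)\le10\Delta$. Taking logarithms as before,
$$\xi^2\sum_{t<T}(B_t(j)-\theta_t)-16\xi^4T\le\xi^3T.$$
The time average of $B_t(j)$ is therefore at most $\theta+2\xi$. Accuracy gives the claim.

**4.** For a given client, put
$$V_t=\frac1N\sum_{x,j}z_t(j)q_t(x,j)g(x,y_j),\qquad U_t=\frac1N\sum_jz_t(j)s_t(j).$$
Sum the first update in (3) over $x$, multiply by $z_t(j)/(\xi N)$, and sum over $j$. This gives
$$V_t-\langle p_tr_t\rangle-\frac1N\sum_jz_tb_ts_t=\frac1{\xi N}\sum_jz_t(s_{t+1}-s_t)\ge\frac{U_{t+1}-U_t}{\xi}-8\xi.$$
The inequality uses $z_{t+1}-z_t\le2\xi^2z_t$, $s_{t+1}\le2$ and $Z_t\le2$. By (4), $p_tr_t\ge p_t-2\xi$ and $b_ts_t\ge b_t-2\xi$.

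Since $z_t$ is shared and the batch is accurate,
$$\mathbb E\Big[\frac1N\sum_jz_tb_t\Big]\ge\frac1N\sum_jz_tB_t-2\xi=\theta_tZ_t+\frac{Z_{t+1}-Z_t}{\xi^2}-2\xi.$$
By (4) again, $\theta_tZ_t\ge\theta_t-5\xi$. We combine these inequalities and average over $t$. The differences telescope, with $U_0,Z_0\le1$ and $T\ge\xi^{-3}$, so
$$\frac1T\sum_{t<T}\mathbb E\,V_t\ge\mathbb E\langle p\rangle+\theta-O(\xi).\tag{5}$$

Given $t$, the procedure defining $\bar\nu$ selects the copy $j$ with probability
$$\frac{1-e^{-MZ_t}}{Z_t}\cdot\frac{z_t(j)}N\ge(1-4\xi)\frac{z_t(j)}N.$$
Here we used that $(1-e^{-MZ})/Z$ decreases in $Z$, and that $Z_t\le1+3\xi$. Now place the mass
$$\frac{1-4\xi}{1+3\xi}\cdot\frac1{NT}\sum_{t<T}z_t(j)q_t(x,j)$$
on $(x,y_j)$ for each edge $(x,j)$. By part 1, the marginals of this measure are dominated by the uniform measure and by $\bar\nu$. It therefore extends to a coupling of these two measures. As gains are nonnegative and $V_t\le2$, the claim follows from (5). ∎

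### Proof of Proposition 4.1

A *call at time $t$* draws one of three Poisson processes:

- for a given client and $j$, the process on $[N]$ with intensity $Mq_t(\cdot,j)$;
- for a given client and $x$, the process on $\mathcal J$ with intensity $Mz_t(\cdot)q_t(x,\cdot)$;
- the process on $\mathcal J$ with intensity $Mz_t/N$.

By Proposition 3.1(1), each has at most $2M$ points in expectation. The events that they have more than $M$ points have probabilities $\psi(s_t(j))$, $\psi(r_t(x))$ and $\psi(Z_t)$. One call thus gives an unbiased estimate of $b_t(j)$, $p_t(x)$ or $\theta_t$, with values in the stated range. Estimating $b_t(j)$ for a uniform member of batch $t$ gives an unbiased estimate of $B_t(j)$.

At time $0$, the intensities are constant on a list of neighbors or on $\mathcal J$. A call then takes expected time $O(Mt_0)$.

From time $t$ to time $t+1$, the intensity at a point is multiplied by one of the factors in (3), or by their product. Each factor is affine in the prices. Substituting independent estimates of the prices gives an unbiased estimate $\hat\phi\in[0,2]$ of the multiplier, using at most four calls at time $t$.

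To make a call at time $t+1$, take the union, with multiplicities, of two independent calls at time $t$. Keep each point with probability $\hat\phi/2$, using a new estimate for every point. By the superposition and thinning properties of Poisson processes, the result has exactly the required law.

Let $\kappa_t$ be the largest expected time of a call at time $t$. The union has at most $4M$ points in expectation, and the calls made for these points use new randomness. Hence
$$\kappa_{t+1}\le(2+16M)\kappa_t+O(M),$$
and $\kappa_t=O((20M)^{t+1}t_0)$. Each object in the statement is obtained from one call at a uniform time $t<T$. ∎

### Proof of Proposition 4.2

Let $s_1$ be the smallest $s\ge0$ with $W(f>s)\le\tau N$. If $s_1=0$, the first claim is immediate. Otherwise $W(f\ge s_1)>\tau N$. The weights are at most $2N/\Lambda$, so Chernoff's bound shows that the sampled weight of $\{f\ge s_1\}$ exceeds $\rho\tau N/2$, except with probability $e^{-\rho\tau\Lambda/16}$. When it does, $\hat s\ge s_1$, which gives the first claim.

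Let $s_2$ be the smallest $s\ge0$ with $W(f>s)\le\tau N/4$. By Chernoff's bound, the sampled weight of $\{f>s_2\}$ is at most $\rho\tau N/2$, except with probability $e^{-\rho\tau\Lambda/24}$. When it is, $\hat s\le s_2$, which gives the second claim. ∎

### Proof of Lemma 5.3

Consider one iteration. For a function $f:[N]\to\xi\mathbb Z\cap[0,3]$ and a copy $j$, take the largest value of $g(x,y_j)-f(x)$ among the $D^4$ points sampled for $j$ in step 2. Let $a_j(f)$ be the fraction of the weight $W(\cdot,y_j)$ carried by the points with a strictly larger value. We use three events.

- (E1) Every copy satisfies $b(j)\le\tilde b(j)\le b(j)+2\xi$.
- (E2) All the thresholds in steps 5 and 6 satisfy the conclusions of Proposition 4.2.
- (E3) Every such function $f$ satisfies $\sum_ja_j(f)\le N\log N/D^4$.

By Hoeffding's inequality, (E1) fails with probability at most $4N^{-4}$. The samples in steps 5 and 6 are independent of the values and weights to which they are applied, and $\rho\tau\Lambda\ge D$. So (E2) fails with probability at most $4Ne^{-D/24}$.

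For fixed $f$, and given $W$, the variables $a_j(f)$ are independent. They satisfy $\mathbb P(a_j(f)>s)\le(1-s)^{D^4}\le e^{-sD^4}$ for $s\in[0,1]$, so $e^{D^4a_j(f)/2}$ has expectation at most $2$. There are at most $(4/\xi)^N$ functions $f$. By Markov's inequality and a union bound, (E3) fails with probability at most
$$(4/\xi)^N\,2^{2N}e^{-N\log N/2}\le e^{-N}.$$
The three events thus hold in all $LI$ iterations with probability at least $1-N^{-2}$. Assume that they do.

**1.** By (E2), the marked pairs containing a given $y$ have total weight at most $N/D$. Throughout a stage, therefore,
$$\sum_xW(x,y)\le N+IN/D\le2N.\tag{6}$$
At most $2\Lambda$ pairs containing $y$ can reach the weight $N/\Lambda$. Since $D+2\Lambda\le D^{A+6}$, the claim follows by induction on $\ell$.

**2.** Each copy has degree at most $D+D^4\le\Delta$ in $H^\circ$, and this graph has at most $4ND^4$ edges. So edges are deleted only at points $x$, and at no more than $4N/D\le\xi N$ of them.

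Define $f(x)$ by rounding up to a multiple of $\xi$ the number $1$ at these points, and the number $p(x)+17\xi$ elsewhere. Then $f\le3$ and $\langle f\rangle\le\langle p\rangle+O(\xi)$. By Proposition 3.1(2),
$$g(x,y_j)\le f(x)+b(j)\quad\text{on every edge of }H^\circ.\tag{7}$$

In particular, by (E1), all the points sampled for $j$ have $g(x,y_j)-f(x)\le\tilde b(j)$. The event (E3) holds for all functions simultaneously, so it applies to this $f$. With (6), it gives
$$\sum_{x,j}W(x,y_j)\,\mathbf 1\{g(x,y_j)-\tilde b(j)>f(x)\}\le2N^2\log N/D^4.$$
The sum over $j$ exceeds $N/(4D^3)$ for at most $8N\log N/D\le\xi N$ points $x$. At every other point, Proposition 4.2(2) gives $u(x)\le f(x)$.

Set $p^+=\max(f,u)$. Since $u\le1$, we have $\langle p^+\rangle\le\langle f\rangle+\xi$. The inequality on $P_\ell$ follows from (7).

**3.** Summing Proposition 4.2(1) over the thresholds $u(x)$ gives
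$$\sum_{x,j}W(x,y_j)\,\mathbf 1\{g(x,y_j)-u(x)>\tilde b(j)\}\le N^2/D^3.$$
The sum over $x$ exceeds $N/(4D)$ for at most $4N/D^2$ copies. For every other copy, Proposition 4.2(2) and (E1) give $v(y_j)\le\tilde b(j)\le b(j)+2\xi$. ∎

### Proof of Lemma 5.4

Call a copy $j$ *good* if $v(y_j)\le b(j)+2\xi$ with probability at least $1-\xi$ over a new client. By Lemma 5.3(3) and Markov's inequality, the number of other copies is at most
$$\frac{4N/D^2+2N\cdot N^{-2}}{\xi}\le\frac{5N}{\xi D^2}.\tag{8}$$
Call a point $y$ *good* if it has a good copy, and choose one such copy $j_y$. Since $v\le1$, Proposition 3.1(3) gives
$$\mathbb E\max\{v(y),b(j_y)\}\le\theta+6\xi\quad\text{for every good }y.\tag{9}$$

The batch in step 8 is accurate, so good points have $\hat v(y)\le\theta+7\xi$. By (8), the other points have at most $N/D$ copies in total. Hence $\vartheta\le\theta+7\xi$, and
$$\mathbb E\,v(y)\le\theta+8\xi\quad\text{for every }y\notin Y_{\ell,i}.\tag{10}$$

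Call $y$ *light* if $\nu^*(y)\le D/(\xi N)$, and *heavy* otherwise. For each client, define
$$h(y)=\begin{cases}\max\{v(y),b(j_y)\}&\text{if $y$ is light and good,}\\ v(y)&\text{if $y$ is heavy and }y\notin Y_{\ell,i},\\ 1&\text{otherwise.}\end{cases}$$
Which case applies does not depend on the client. By (8), the light points that are not good have total $\nu^*$-mass at most $5/(\xi^2D)\le\xi$. With (9), (10) and $\theta\ge0$, this yields
$$\sum_y\nu^*(y)\,\mathbb E\,h(y)\le\theta+9\xi+\nu^*(Y_{\ell,i}).\tag{11}$$

Now take a client with the properties of Lemma 5.3. We claim that every pair satisfies
$$g(x,y)\le p^+(x)+h(y)+\mathbf 1\{(x,y)\text{ marked},\ (x,y)\notin P_\ell\}+\mathbf 1\{y\text{ heavy},\ (x,y)\in P_\ell\}.\tag{12}$$
For an unmarked pair, this follows from $p^+\ge u$ and $h\ge v$. For a pair of $P_\ell$ with $y$ light and good, it follows from Lemma 5.3(2). In all remaining cases, the right-hand side is at least $1$.

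We integrate (12) against $\pi$. A marked pair outside $P_\ell$ is either doubled in this iteration or already has weight at least $N/\Lambda$. The first indicator thus contributes at most $\pi(E_{\ell,i})+\pi(P_{\ell+1}\setminus P_\ell)$.

A heavy point $y$ belongs to at most $D$ pairs of $P_\ell$, each of $\pi$-mass at most $1/N$. These pairs have total mass at most $D/N\le\xi\nu^*(y)$, so the second indicator contributes at most $\xi$. We obtain
$$\sum_{x,y}g(x,y)\pi(x,y)\le\langle p\rangle+\sum_y\nu^*(y)h(y)+\pi(E_{\ell,i})+\pi(P_{\ell+1}\setminus P_\ell)+O(\xi).$$

The remaining clients have probability at most $N^{-2}$. For them, the left-hand side is at most $1$ and all the terms on the right are nonnegative. Taking expectations and using (11) completes the proof. ∎
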